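\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\1}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[A square-root law for aggregation]{A square-root law for aggregation in low rank regression with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how closely one can mimic the best of $M$ arbitrary estimators of a low rank regression matrix, with a single sample and without knowing the noise variance. Measure risks in units of the variance. When the variance is known, we prove that on any star-shaped parameter set with minimax risk $R^*$, the optimal remainder in an oracle inequality with leading constant one is of order $\min\{R^*,\sqrt{R^*}\log M\}$, whatever the ambient dimension. In low rank regression, $\sqrt{R^*}$ has the order of the square root of the minimal penalty for rank selection. When the variance is unknown, we prove an oracle inequality that adapts to the rank and holds for every design, even with no residual degrees of freedom. It has one extra term, proportional to the risk of estimating the variance, and this term is necessary once $M$ is moderately large. As a consequence, every scale equivariant procedure that uses the variance has a counterpart that does not, with nearly the same risk at each low rank matrix.
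\end{abstract}

\maketitle

\section{Introduction}
Our starting point is the work of Giraud~\cite{G11} on the model
\begin{equation}\label{model}
Y=XA+\sigma E.
\end{equation}
The response $Y$ is $m\times n$, the design $X$ is $m\times p$ with rank $q\ge1$, the unknown matrix $A$ is $p\times n$, and $E$ has independent standard Gaussian entries. Let $\widehat A_r$ be the least squares estimator with rank at most $r$, and set
$$D_r=r(n+q).$$
The minimax risk for estimating $XA$ when $\rank(A)\le r$ is of order $\sigma^2D_r$.

Bunea, She and Wegkamp~\cite{BSW} select $r$ by penalized least squares. Giraud~\cite{G11} shows that the minimal penalty is the squared expected Ky-Fan $(2,r)$-norm of a $q\times n$ Gaussian matrix, which is of order $D_r$. He also gives a criterion for unknown $\sigma$ that remains valid when $q=m$. His risk bounds have a leading constant larger than one, and they contain the penalty as an additive term.

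In practice the choice is wider than that of a rank. One hesitates between truncation, nuclear norm penalization, Bayesian rules, and several ways of tuning each of them. Section~5.3 of~\cite{G11} proposes criteria for such arbitrary estimators, again with a penalty of order $D_r$. But $\sigma^2D_r$ is the order of the whole risk of any reasonable candidate, so a bound with this remainder cannot tell good candidates from the best one. We therefore ask for the smallest possible remainder, and for the part of it that is due to the unknown variance.

Our answer is that the penalty can be replaced by its square root. Fix $\alpha<1$ and let $\widehat A_{(1)},\ldots,\widehat A_{(M)}$ be any measurable functions of $Y$, with $M\ge2$. We prove that there is an estimator $\widetilde A$, using neither $\sigma$ nor the rank, such that
\begin{equation}\label{intro}
\E\|X\widetilde A-XA\|^2\le\min_{\lambda\le M}\E\|X\widehat A_{(\lambda)}-XA\|^2+C(\alpha)\,\sigma^2\Big(\sqrt{D_r}\,\log(Mr)+\frac{D_r^2}{mn}\Big)
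\end{equation}
whenever $r=\max(1,\rank(XA))\le\alpha\min(m,n)$. The remainder is negligible with respect to $\sigma^2D_r$ as soon as $\log M\ll\sqrt{D_r}$ and $D_r\ll mn$. With a larger logarithm, the same bound holds against scale equivariant candidates that are given the true value of $\sigma$.

The square root comes from a general law. For known variance $\sigma^2=1$ and any star-shaped set of means with minimax risk $R^*$, we show that the optimal remainder is
$$\min\{R^*,\sqrt{R^*}\,\log M\}$$
up to numerical constants. For unknown variance, the term $D_r^2/(mn)$ in~\eqref{intro} can be replaced by $nq$ times the relative quadratic risk of any estimator of $\sigma^2$. In this form it is optimal, at least when $M\ge\sqrt{nq}$ and $r$ is at most a small fraction of $\min(n,q)$.

Aggregation of $M$ fixed vectors costs $\sigma^2\log M$, see Nemirovski~\cite{Nem} and Tsybakov~\cite{Tsy}. The same price holds without sample splitting for projections and for affine estimators with bounded operator norm~\cite{LB,DS,Bel}; see~\cite{Peng} for recent results on affine estimators and~\cite{G08} for projections with unknown variance. Bellec and Zhang~\cite{BZ} treat Lipschitz estimators. Baraud, Giraud and Huet~\cite{BGH} allow arbitrary estimators and unknown variance, with a remainder proportional to the dimension of an approximating space and a leading constant larger than one. Ordentlich~\cite{Ord} competes asymptotically with two arbitrary denoisers on the binary symmetric channel. For low rank matrices with unknown variance, Bing and Wegkamp~\cite{BW} refine rank selection, and Gavish and Donoho~\cite{GD} find the asymptotically optimal singular value shrinkage at fixed rank.

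Section~2 collects preliminary facts. Sections~3 and~4 deal with known and unknown variance. Section~5 gives an explicit procedure and discusses the limits of the results. The main proofs are in Section~6.

\subsection*{What is new here?}
The oracle inequalities below combine a leading constant one, arbitrary candidates, and a remainder governed by the square root of the \emph{effective} dimension. We know of no earlier bound with these three features. The last one is essential: for $n=q$ and $r=1$, a remainder $\sqrt{nq}$ would already be as large as the minimax risk. To our knowledge the two-sided law on star-shaped sets and the reduction of the cost of unknown variance to variance estimation are also new.

Several tools are borrowed. We use the duplication of a Gaussian observation~\cite{Nem}, the second order Stein inequality~\cite{BZ} and the relation between information and mean square error~\cite{GSV}. The lower bound uses the local packing method of Le Cam and Birg\'e~\cite{Bir} and the random coding ideas of Wyner~\cite{Wy} and Han and Verd\'u~\cite{HV}.

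\subsection*{Notations}
We write $f=XA$, and $P$ for the orthogonal projector onto the range of $X$. Matrices and linear maps carry the Hilbert-Schmidt norm $\|\cdot\|$, and $\sigma_1(B)\ge\sigma_2(B)\ge\ldots$ are the singular values of $B$. An estimator is a measurable function of $Y$, and its risk at $(f,\sigma)$ is
$$R(\hat f)=\sigma^{-2}\,\E\|\hat f-f\|^2 .$$
Multiplying by $P$ does not increase the risk, so each estimator below can be taken of the form $X\widetilde A$. A \emph{weighted family} is a finite or countable family of estimators $(\hat f_\lambda)_{\lambda\in\Lambda}$ with weights $\pi_\lambda>0$ such that $\sum_\lambda\pi_\lambda\le1$. For $\kappa>0$ we set
$$\pen_\kappa(D,\pi)=\kappa+\sqrt D\,\log\frac{2\max(1,\sqrt D/\kappa)}{\pi}.$$
The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to numerical factors. We always assume $M\ge2$.

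\section{A few facts on low rank matrices and labelled priors}
\subsection{The minimax risk}
For a set $\K$ of means, let $R^*(\K)=\inf_{\hat f}\sup_{f\in\K}R(\hat f)$ be the minimax risk when $\sigma=1$. Let $\K_r=\{XA:\rank(A)\le r\}$. This is the cone of matrices $B=PB$ with rank at most $r$.

We have $\p(\sigma_1(PE)>\sqrt n+\sqrt q+x)\le e^{-x^2/2}$ for $x>0$, see~\cite{DSz}. Hence
\begin{equation}\label{width}
\E\sup_{B\in\K_{2r},\ \|B\|\le1}\ps BE^2\le2r\,\E\,\sigma_1(PE)^2\le CD_r .
\end{equation}
Since $X\widehat A_r$ is a point of $\K_r$ nearest to $Y$, the usual least squares inequality gives
\begin{equation}\label{lse}
R(X\widehat A_r)\le C\big(\sigma^{-2}\dist(f,\K_r)^2+D_r\big).
\end{equation}
For $1\le r\le\min(n,q)$, the cone $\K_r$ contains a linear space of dimension $r\max(n,q)$. Thus $R^*(\K_r)\asymp D_r$ for every design.

\subsection{Labelled priors}
Here $Y=f+\sigma E$ lies in any Euclidean space and $\vartheta=(f,\sigma)$ ranges over any set $\Theta$. We start with a form of the classical minimax theorem.

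\begin{lemma}\label{minimax}
Let $\mathcal R(a,\vartheta)=c_\vartheta\,\E_\vartheta\|a(Y)-t_\vartheta\|^2$, where $c_\vartheta>0$ and $t_\vartheta$ lies in a Euclidean space, and let $B:\Theta\to[0,\infty)$. If $\inf_a\int\mathcal R(a,\cdot)\,d\mu\le\int B\,d\mu$ for every finitely supported probability $\mu$, then some estimator $a$ satisfies $\mathcal R(a,\cdot)\le B$ on $\Theta$.
\end{lemma}
\begin{proof}
Fix $\vartheta_0$ and a finite set $F\ni\vartheta_0$. The vectors of $\mathbb R^F$ that dominate some risk function form a convex set, stable under addition of nonnegative vectors. Its closure contains $B|_F$, since a separating hyperplane would give a probability $\mu$ violating the hypothesis. So the sets
$$\{a\in L^2(\p_{\vartheta_0}):\mathcal R(a,\vartheta)\le B(\vartheta)+\varepsilon\},\qquad\vartheta\in\Theta,\ \varepsilon>0,$$
have the finite intersection property. They are convex. They are closed by Fatou's lemma, because the laws $\p_\vartheta$ are equivalent. For $\vartheta=\vartheta_0$ they are bounded. By weak compactness they have a common point.
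\end{proof}

A \emph{labelled prior} is a finitely supported law for a triple $(f,\sigma,\lambda)\in\Theta\times\Lambda$, taken independent of $E$. Set $\tau=\sigma^{-2}$. The Bayes estimators without and with knowledge of the label are
$$\bar f=\frac{\E[\tau f\mid Y]}{\E[\tau\mid Y]},\qquad\bar f_\lambda=\frac{\E[\tau f\mid Y,\lambda]}{\E[\tau\mid Y,\lambda]}.$$
The \emph{gap} of the prior is
\begin{equation}\label{gap}
\Delta=\E\,\tau\|\bar f-f\|^2-\E\,\tau\|\bar f_\lambda-f\|^2=\min_a\E\,\tau\|a(Y)-\bar f_\lambda\|^2,
\end{equation}
and the minimum is attained at $\bar f$.

\begin{lemma}\label{dual}
Let $B\ge0$ be such that $\Delta\le\E B(f,\sigma,\lambda)$ for every labelled prior. Then for every family $(\hat f_\lambda)_{\lambda\in\Lambda}$ there is an estimator $\tilde f$ with
$$R(\tilde f)\le\inf_\lambda\{R(\hat f_\lambda)+B(f,\sigma,\lambda)\}\quad\text{on }\Theta.$$
\end{lemma}
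\begin{proof}
Discard the parameters where the infimum is infinite. Given a finitely supported prior, label each of its atoms by some $\lambda$ attaining the infimum up to $\varepsilon$. The Bayes risk is $\E\tau\|\bar f_\lambda-f\|^2+\Delta\le\E[R(\hat f_\lambda)+B]$. Let $\varepsilon\to0$ and apply Lemma~\ref{minimax}.
\end{proof}

Let $\ell_j(y)=\log\p(\lambda=j\mid Y=y)$ for the labels $j$ charged by the prior. These functions are smooth and their gradients grow at most linearly. We abbreviate $\ell=\ell_\lambda(Y)\le0$ and $\nabla\ell=\nabla\ell_\lambda(Y)$. Differentiating the Gaussian densities gives
\begin{equation}\label{score}
\nabla\ell=\E[\xi\mid Y,\lambda]-\E[\xi\mid Y],\quad\text{where }\xi=\tau(f-Y)=-E/\sigma.
\end{equation}
In particular $\E[\nabla\ell\mid Y]=0$.

\begin{lemma}\label{entropy}
Under a labelled prior, let $T$ be a square integrable variable with $\E[T_+^2\mid f,\sigma,\lambda]\le D=D(f,\sigma)$. Then $\E[-\ell\,T]\le\E\,\pen_\kappa(D,\pi_\lambda)$ for all $\kappa>0$ and all weights $(\pi_\lambda)$.
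\end{lemma}
\begin{proof}
The inequality $\log x\le x-1$ at $x=\kappa\pi_\lambda e^{-\ell}/T_+$ yields
$$-\ell\,T\le-\ell\,T_+\le\kappa\pi_\lambda e^{-\ell}+T_+\log\frac{\sqrt D}{\kappa\pi_\lambda}+T_+\log\frac{T_+}{e\sqrt D},$$
where the last two terms are zero if $T_+=0$. We have $\E[\pi_\lambda e^{-\ell}\mid Y]\le\sum_j\pi_j\le1$ and $\E[T_+\mid f,\sigma,\lambda]\le\sqrt D$. The last term is at most $T_+^2/(e^2\sqrt D)$, and $e^{-2}\le\log2$.
\end{proof}

\section{The case of known variance}
The two theorems of this section hold for $Y=f+\sigma E$ in any Euclidean space. In the first one, the remainder is controlled by a \emph{pilot} estimator $g$ run at twice the true variance. No regularity is required of the pilot or of the candidates.

\begin{theorem}\label{known}
Let $\sigma$ be known, let $g$ be any estimator and set
$$D(f)=\sigma^{-2}\,\E\|g(f+\sqrt2\,\sigma E)-f\|^2.$$
For every weighted family and every $\kappa>0$, there is an estimator $\tilde f$ such that, for all $f$,
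$$R(\tilde f)\le\inf_\lambda\big\{R(\hat f_\lambda)+\pen_\kappa(D(f),\pi_\lambda)\big\}.$$
\end{theorem}

In the model~\eqref{model}, take for $g$ the rank selection estimator of~\cite[Theorem~1]{G11}, tuned for the variance $2\sigma^2$ with twice the minimal penalty. By that theorem its risk at this variance is at most $C\min_{r\ge1}\{R(X\widehat A_r)+D_r\}$. With~\eqref{lse} and $\kappa=\sqrt{n+q}$, we obtain a bound that needs no assumption on $A$ or $X$.

\begin{corollary}
Let $D_*=\min_{r\ge1}\{\sigma^{-2}\dist(XA,\K_r)^2+D_r\}$. When $\sigma$ is known, any $M$ estimators have an aggregate $\tilde f$ such that, for all $A$,
$$R(\tilde f)\le\min_{\lambda\le M}R(\hat f_\lambda)+C\sqrt{D_*}\,\log\frac{MD_*}{n+q}.$$
\end{corollary}

\subsection*{Minimality of the remainder}
Take $\sigma=1$ and define the price of aggregation on $\K$ by
\begin{equation}\label{psi}
\psi(\K,M)=\sup_{\hat f_1,\ldots,\hat f_M}\ \inf_{\tilde f}\ \sup_{f\in\K}\Big\{R(\tilde f)-\min_{\lambda\le M}R(\hat f_\lambda)\Big\},
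\end{equation}
where the candidates have finite risk. This is the supremum of the gaps of priors on $\K$ with at most $M$ labels. Indeed, one inequality is Lemma~\ref{dual}, and the other follows by taking the $\bar f_\lambda$ as candidates. A set is star-shaped if it contains the segments joining one of its points to all the others.

\begin{theorem}\label{law}
There is a numerical constant $c>0$ such that, for every star-shaped set $\K$ in a Euclidean space and $R^*=R^*(\K)$,
$$c\min\big\{R^*,\sqrt{R^*}\,\log M\big\}\le\psi(\K,M)\le\min\big\{R^*,5\sqrt{R^*}\,\log M\big\}.$$
In particular $\psi(\K_r,M)\asymp\min\{D_r,\sqrt{D_r}\,\log M\}$ for every design and $1\le r\le\min(n,q)$.
\end{theorem}

So a remainder as large as the minimal penalty is needed exactly when $\log M$ is at least of order $\sqrt{D_r}$. On the other hand, the remainder $\log M$ of the affine theory is out of reach already for two candidates.

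\section{The case of unknown variance}
We return to the model~\eqref{model}. Fix $\alpha\in(0,1)$ and $1\le r_{\max}\le\min(n,q)$ such that
\begin{equation}\label{cond}
r_{\max}\le\alpha\min(m,n)\qquad\text{or}\qquad q\le\alpha m.
\end{equation}
The first alternative puts no restriction on $X$. Our main result is the following.

\begin{theorem}\label{unknown}
Assume~\eqref{cond}. Let $\hat\sigma^2\ge0$ be any estimator of $\sigma^2$ and set $V=V(f,\sigma)=\E(\hat\sigma^2/\sigma^2-1)^2$. For every weighted family and every $\kappa>0$, there is an estimator $\tilde f$ such that, for all $\sigma>0$, $1\le r\le r_{\max}$ and $f\in\K_r$,
\begin{equation}\label{main}
R(\tilde f)\le\inf_\lambda\big\{R(\hat f_\lambda)+C(\alpha)\,\pen_\kappa(D_r,\pi_\lambda)\big\}+8nq\,V.
\end{equation}
Moreover, one can choose $\hat\sigma^2$ so that $nq\,V\le C(\alpha)\big(1+D_r^2/(mn)\big)$ for all these $\sigma,r,f$.
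\end{theorem}

The bound~\eqref{intro} is the case $\pi_\lambda=1/M$, $\kappa=\sqrt{n+q}$. When $q<m$, another choice is $\hat\sigma^2=\|Y-PY\|^2/(n(m-q))$, for which $nq\,V=2q/(m-q)$. Thus the variance term is absorbed by the penalty if $D_r^{3/2}\le mn$, or if $m-q\ge q/\sqrt{D_r}$.

The theorem also compares the two settings procedure by procedure. Call \emph{equivariant rule} a known variance estimator of the form $\sigma u(Y/\sigma)$, with $u$ measurable. This only asks that the rule does not depend on the unit of measurement.

\begin{corollary}\label{free}
Assume~\eqref{cond} and let $V$ be as in Theorem~\ref{unknown}. For any $M$ equivariant rules $\hat f_\lambda=\sigma u_\lambda(Y/\sigma)$, there is an estimator $\tilde f$ not using $\sigma$ such that, for all $\sigma>0$, $1\le r\le r_{\max}$ and $f\in\K_r$,
$$R(\tilde f)\le\min_{\lambda\le M}R(\hat f_\lambda)+C(\alpha)\sqrt{D_r}\,\log\big(M(mn+\|f\|/\sigma)\big)+8nq\,V.$$
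\end{corollary}

We turn to optimality. Define $\psi'(r,M)$ as in~\eqref{psi}, with estimators not using $\sigma$ and the inner supremum taken over $f\in\K_r$ and $\sigma>0$. Let
$$V_r^*=\inf_{\hat\sigma^2}\ \sup_{f\in\K_r,\ \sigma>0}\E(\hat\sigma^2/\sigma^2-1)^2.$$

\begin{theorem}\label{sharp}
There is a numerical constant $c_1>0$ such that, for every design, $1\le r\le c_1\min(n,q)$ and $M\ge\sqrt{nq}$,
$$\psi'(r,M)\asymp\min\big\{D_r,\sqrt{D_r}\,\log M\big\}+nq\,V_r^*.$$
\end{theorem}

In this range both terms of~\eqref{main} are therefore minimal, and ignoring $\sigma$ costs exactly what the scalar problem of estimating it dictates.

\section{Comments and extensions}
\subsection{An explicit procedure}
The aggregates above come from Lemma~\ref{minimax}, and we have no efficient algorithm for them. When $\sigma$ is known, a guarantee on quantiles can be obtained with one call to each candidate. The construction is in the spirit of sample amplification~\cite{AGSV}, centered at the pilot.

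Take $\sigma=1$, $\bar D\ge1$ and $\eta\in(0,1)$. Put $\varepsilon=\eta/\sqrt{\bar D}$, $a=1-\varepsilon$ and $b=\sqrt{1-a^2}$. Draw independent copies $G,G'$ of $E$ and form
$$Y^{\rm tr}=\tfrac12\big(Y+G+a(Y-G)+\varepsilon g(Y+G)+\sqrt2\,bG'\big),\qquad Y^{\rm va}=Y-G-\sqrt2\,\tfrac ab\,G'.$$
Let $\tilde f$ be the $Q$-aggregate~\cite{DRZ,Bel} of the vectors $v_\lambda=\hat f_\lambda(Y^{\rm tr})$ based on $Y^{\rm va}$. It is the convex combination $v=\sum_\lambda w_\lambda v_\lambda$ minimizing $\|Y^{\rm va}-v\|^2+\frac12\sum_\lambda w_\lambda\|v-v_\lambda\|^2$.

\begin{proposition}
If $D(f)\le\bar D$, then for all $x>0$
$$\p\Big(\|\tilde f-f\|^2>x+\frac{60\sqrt{\bar D}}{\eta}\log\frac{M^2}\eta\Big)\le\p\Big(\min_{\lambda\le M}\|\hat f_\lambda(Y)-f\|^2>x\Big)+2\eta.$$
\end{proposition}
\begin{proof}
By rotation invariance there are independent copies $E_1,E_2,E_3$ of $E$ with
$$Y^{\rm tr}=f+\frac{E_1+E_2}{\sqrt2}+\frac\varepsilon2\big(g(f+\sqrt2E_1)-f\big),\qquad Y^{\rm va}=f+\frac{\sqrt2}bE_3.$$
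Conditioning on $E_1$ bounds the Kullback divergence between the laws of $Y^{\rm tr}$ and $Y$ by $\varepsilon^2D(f)/4$. By Pinsker's inequality their total variation distance is at most $\eta$. For fixed vectors and noise variance $s$, Theorem~2.1 of~\cite{Bel} gives $\|\tilde f-f\|^2\le\min_\lambda\|v_\lambda-f\|^2+30s\log(M^2/\eta)$ with probability at least $1-\eta$. We apply it given $Y^{\rm tr}$, with $s=2/b^2\le2/\varepsilon$.
\end{proof}

\subsection{Selection, and other models}
To return one of $M$ candidates, choose the one nearest to $\tilde f$. By the triangle inequality its risk is at most $6R(\tilde f)+3\min_\lambda R(\hat f_\lambda)$. This gives a selection rule with leading constant $9$ and a remainder of the same order.

Theorem~\ref{law} covers all convex sets and all cones, such as nuclear norm balls or sparse regression with any design. For $k$-sparse vectors in $\mathbb R^N$, two estimators can be aggregated at a price of order $\sqrt{k\log(eN/k)}$, and no less.

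\subsection{The signal-to-noise ratio in Corollary~\ref{free}}
The dependence on $\|f\|/\sigma$ cannot be dropped, even for a single rule. Let $W\oplus\mathbb Re\subset\K_r$ be an orthogonal sum with $\|e\|=1$ and $\dim W=r\max(n,q)-1$. Take a prior on points $u_1,\ldots,u_J\in W$ with Bayes risk at least $\frac12\dim W$ at $\sigma=1$. Move it to the parameters $f_j=u_j+Be$, $\sigma_j=1+j/\sqrt B$, and let $B\to\infty$.

The points $f_j/\sigma_j$ are at mutual distances of order $\sqrt B$. So the rule that returns $\sigma$ times the one nearest to $Y/\sigma$ has risk tending to zero at these parameters. But $Y-Be=u_j+\sigma_jE$, so the limiting Bayes risk without $\sigma$ is at least $\frac12\dim W$.

\subsection{Limits of the results}
We only bound $V_r^*$ from above. We do not prove that the term $nqV_r^*$ is necessary when $M<\sqrt{nq}$. The factor $\log(Mr)$ in~\eqref{intro} exceeds the lower bound in order when $\log M\ll\log r$; the excess disappears if $r$ is known. Finally, all our arguments use Gaussian noise.

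\section{Proofs of the main results}
\subsection{Proof of Theorem~\ref{known}}
By scaling we take $\sigma=1$. Consider a labelled prior with $D(f)<\infty$ on its support. By~\eqref{score}, $\nabla\ell=\bar f_\lambda-\bar f$, which is bounded. Let $G$ be an independent copy of $E$, and set $Y'=Y+G$ and $W=E-G$. Since $\E[\nabla\ell\mid Y,G]=0$,
$$\Delta=\E\ps{\bar f_\lambda-\bar f}{\nabla\ell}=\E\ps f{\nabla\ell}=\E\ps{f-g(Y')}{\nabla\ell}.$$
Now $Y=\frac12(f+Y')+\frac12W$, where $W$ has law $\mathcal N(0,2I)$ and is independent of $(f,\lambda,Y')$. Gaussian integration by parts gives $\E[\nabla\ell\mid f,\lambda,Y']=\E[\ell\,W\mid f,\lambda,Y']$. Hence
$$\Delta=\E[-\ell\,T],\qquad T=\ps{g(Y')-f}W.$$
Given $(f,\lambda,Y')$, the variable $T$ is centered Gaussian with variance $2\|g(Y')-f\|^2$. Thus $\E[T_+^2\mid f,\lambda]=D(f)$, and Lemmas~\ref{entropy} and~\ref{dual} conclude. \qed

\subsection{Proof of Theorem~\ref{law}}
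After a translation, $t\K\subset\K$ for $t\in[0,1]$. Write $\psi=\psi(\K,M)$.

\subsubsection*{Upper bound}
Clearly $\psi\le R^*$. Moreover
$$\inf_g\sup_{f\in\K}D(f)=2R^*(\K/\sqrt2)\le2R^*.$$
For $\bar D>2R^*$, Theorem~\ref{known} with $\kappa=\sqrt{\bar D}$ gives $\psi\le\sqrt{\bar D}\,(1+\log2M)$. Finally $\sqrt2\,(1+\log2M)\le5\log M$.

\subsubsection*{Lower bound for bounded $R^*$}
The zero estimator shows that $R^*\le\sup_{\K}\|f\|^2$. So $\K$ contains some $f_1$ with $\|f_1\|^2=\frac12\min(R^*,1)$. The uniform prior on $\{0,f_1\}$ with two distinct labels has gap at least $c\|f_1\|^2$. We may therefore assume that $R^*$ exceeds a large numerical constant.

The plan is to build a prior whose label is hidden at one scale and readable at a scale larger by only $O(1/\sqrt{R^*})$. Such a fast drop of conditional entropy forces a large gap.

\subsubsection*{Step 1: a local packing}
Let $\rho\ge1$ and $Q=e^{\rho^2/16}$. Suppose that no ball of radius $4\rho$ contains more than $Q$ points of $\K$ at mutual distances at least $\rho$. Contracting towards $0$, the same holds with any $\varepsilon\ge\rho$ in place of $\rho$ and the same $Q$. So the part of $\K$ in a ball of radius $4\varepsilon$ is covered by at most $Q$ balls of radius $\varepsilon$. Let $\mathcal N$ be a maximal $\rho$-separated subset of $\K$. By induction, a ball of radius $4^k\rho$ contains at most $Q^k$ points of $\mathcal N$, for $k\ge1$.

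Let $\hat f$ be a point of $\mathcal N$ nearest to $Y$, and let $f_0\in\mathcal N$ be within $\rho$ of $f\in\K$. If $u\in\mathcal N$ and $\|u-f_0\|=x\ge4\rho$, then $\hat f=u$ implies $\ps E{u-f_0}/x\ge x/2-\rho\ge x/4$. Therefore
$$\E\|\hat f-f_0\|^2\le16\rho^2+\sum_{k\ge1}16^{k+1}\rho^2\,Q^{k+1}e^{-16^k\rho^2/32}\le C\rho^2,$$
and $R^*\le C_1\rho^2$ for a numerical constant $C_1$.

From now on let $\rho^2=R^*/(2C_1)$, which is large. The supposition must fail. Hence there is a $\rho$-separated set $F\subset\K$ with diameter at most $8\rho$ and $|F|=\lceil Q\rceil$. Let $U$ have the uniform law $\mu$ on $F$. The point of $F$ nearest to $U+E$ differs from $U$ with probability at most $Qe^{-\rho^2/8}=1/Q$. Fano's inequality then bounds the mutual information from below:
\begin{equation}\label{fano}
I(U;U+E)\ge\rho^2/20.
\end{equation}

\subsubsection*{Step 2: two close scales}
Let $\varphi$ be the density of $E$. For $t\in[0,1]$ and $u\in F$ set
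$$\gamma_t(y)=\sum_{v\in F}\mu(v)\varphi(y-tv),\qquad i_t(u,y)=\log\frac{\varphi(y-tu)}{\gamma_t(y)},\qquad a_t(u)=\E\,i_t(u,tu+E).$$
We have
$$i_t(u,tu+E)=-\log\sum_v\mu(v)\exp\big(t\ps{v-u}E-t^2\|v-u\|^2/2\big).$$
This is an $8\rho$-Lipschitz function of $E$, so its variance is at most $64\rho^2$. Let $\bar v$ be the mean of $v$ for weights proportional to the terms of this sum. Differentiating in $t$ and integrating by parts in $E$,
\begin{equation}\label{immse}
\partial_ta_t(u)=t\,\E\|\bar v-u\|^2\in[0,64t\rho^2].
\end{equation}

We have $a_0=0$, and $\int a_1\,d\mu\ge\rho^2/20$ by~\eqref{fano}. Split $[0,1]$ into $J=\lfloor\rho/5120\rfloor$ equal intervals. For one of them, say $[t_0,t_1]$, the increment $\delta=a_{t_1}-a_{t_0}$ satisfies $\int\delta\,d\mu\ge\rho^2/(20J)$. By~\eqref{immse}, $\delta\le64t_1\rho^2/J$. This forces $t_1\ge1/1280$, hence $t_0\ge1/2560$ since $J$ is large. It also shows that
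$$F_0=\{u\in F:\delta(u)\ge\rho^2/(40J)\}\quad\text{has mass}\quad\mu_0=\mu(F_0)\ge1/2560.$$
Put $b=(a_{t_0}+a_{t_1})/2$ and $\beta=\rho^2/(160J)\ge32\rho$. On $F_0$ we have $b-a_{t_0}=a_{t_1}-b\ge2\beta$. By Chebyshev's inequality, for $u\in F_0$,
\begin{equation}\label{cheb}
\p\big(i_{t_0}(u,t_0u+E)>b(u)-\beta\big)\le\tfrac1{16},\qquad\p\big(i_{t_1}(u,t_1u+E)<b(u)+\beta\big)\le\tfrac1{16}.
\end{equation}

\subsubsection*{Step 3: a random prior}
Assume first $\log M\le\rho$. Since $i_t\le\log|F|$, we have $\mu(u)e^{b(u)}\le1$. For $j\le M$ and $u\in F_0$, draw independent Bernoulli variables $Z_{j,u}$ with mean $\mu(u)e^{b(u)}$. Give mass $Z_{j,u}e^{-b(u)}/M$ to the point $tu\in\K$ with label $j$. The total mass $\omega$ has expectation $\mu_0$. Set
$$\nu_{j,t}(y)=\sum_{u\in F_0}Z_{j,u}e^{-b(u)}\varphi(y-tu),\qquad H(t)=\frac1M\int\sum_j\nu_{j,t}\log\frac{\sum_k\nu_{k,t}}{\nu_{j,t}}.$$
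When $\omega>0$, the ratio $H(t)/\omega$ is the conditional entropy of $\lambda$ given $Y$ under the normalized prior. It equals the entropy of $\lambda$ minus $I(f;Y)-I(f;Y\mid\lambda)$. The equality in~\eqref{immse} holds for any finitely supported prior, and its average is the identity of~\cite{GSV}. Applied to both informations, it gives $-H'(t)=\omega\Delta_t/t$, where $\Delta_t\le\psi$ is the gap at scale $t$. Thus
\begin{equation}\label{drop}
\E H(t_0)-\E H(t_1)\le2560\,\mu_0\psi/J.
\end{equation}

\subsubsection*{Step 4: the label is hidden at $t_0$}
Let $x_j(y)$ be the part of the sum $\nu_{j,t_0}(y)$ where $i_{t_0}(u,y)\le b(u)-\beta$, and let $\bar x(y)=\E x_j(y)$. By~\eqref{cheb}, $\int\bar x\ge\frac{15}{16}\mu_0$. The terms of $x_j$ are independent and lie in $[0,e^{-\beta}\gamma_{t_0}]$, so $\mathrm{Var}(x_j)\le e^{-\beta}\gamma_{t_0}\bar x$.

With $S=\sum_jx_j$, the function $\sum_jx_j\log(S/x_j)$ is nondecreasing in each $x_j$. Where $\bar x>0$, it equals
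$$S\log M-\inf_{x>0}\sum_j\Big(x_j\log\frac{x_j}x-x_j+x\Big)\ge S\log M-\sum_j\frac{(x_j-\bar x)^2}{\bar x}.$$
Taking expectations and integrating in $y$, we get $\E H(t_0)\ge\frac{15}{16}\mu_0\log M-e^{-\beta}$.

\subsubsection*{Step 5: the label is readable at $t_1$}
Drop the index $t_1$. Gibbs' inequality, for the probability on labels proportional to $\nu_j+\gamma$, gives
$$H(t_1)\le\frac1M\sum_j\int\nu_j\log\Big(1+\frac{\sum_{k\ne j}(\nu_k+\gamma)}{\nu_j+\gamma}\Big).$$
Expand the first factor $\nu_j$ as a sum over $u$. When $Z_{j,u}=1$ we have $\nu_j\ge\gamma e^{i(u,\cdot)-b(u)}$. For $k\ne j$, $\nu_k$ is independent of the variables $Z_{j,\cdot}$ and has mean at most $\gamma$. By Jensen's inequality and~\eqref{cheb},
$$\E H(t_1)\le\sum_{u\in F_0}\mu(u)\,\E\log\Big(1+\frac{2(M-1)}{1+e^{i(u,t_1u+E)-b(u)}}\Big)\le\mu_0\Big(\frac{\log2M}{16}+2Me^{-\beta}\Big).$$

Since $\beta\ge32\rho$, $M\le e^\rho$ and $\rho$ is large, Steps 4 and 5 give $\E H(t_0)-\E H(t_1)\ge\frac12\mu_0\log M$. By~\eqref{drop}, $\psi\ge c\rho\log M$. If $\log M>\rho$, then $\psi\ge\psi(\K,\lfloor e^\rho\rfloor)\ge c\rho^2$. \qed

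\subsection{A technical lemma}
From now on we assume~\eqref{cond}, and constants may depend on $\alpha$. We write $N=mn$, $d=nq$, $\tau=\sigma^{-2}$, and we take $f\in\K_r$ with $1\le r\le r_{\max}$. A prime on a map denotes its Jacobian.

We use the second order Stein inequality~\cite[Theorem~2.1 and (2.6)]{BZ}. If $v$ is a locally Lipschitz vector field such that $v$ and $v'$ have polynomial growth, then
\begin{equation}\label{stein}
\E\big(\ps{v(E)}E-\dv v(E)\big)^2\le\E\|v(E)\|^2+\E\|v'(E)\|^2.
\end{equation}

Define a rough variance estimator by
$$s_0=\dist(Y,\K_{r_{\max}})^2/N\le\sigma^2\|E\|^2/N.$$
It is positive almost surely. With $\delta=(1-\alpha)/2$ and $c_0=\delta^3/4$, let
$$\Omega=\big\{c_0\sigma^2<s_0\le4\sigma^2,\ \ \sigma_1(PE)\le2(\sqrt n+\sqrt q)\big\}.$$
The pilot $g=g(Y)$ is obtained from $PY$ by replacing each singular value $x$ with $(x-t)_+$, where $t=3(\sqrt n+\sqrt q)\sqrt{s_0/c_0}$. Let $h=(g-f)/\sigma$. As a function of $E$, its Jacobian is $g'(Y)$.

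\begin{lemma}\label{pilot}
\begin{enumerate}
\item[(i)] $\p(\Omega^c)\le Ce^{-c(n+q)}$. In particular, $\E|Z|\1_{\Omega^c}\le C/d$ for any variable $Z$ with $L^2$ norm at most $Cd^2$.
\item[(ii)] The map $g$ is $C$-Lipschitz and $\|PY-g\|^2\le Cds_0$.
\item[(iii)] Almost surely on $\Omega$, $g\in\K_r$ and $|\dv g|\le CD_r$.
\item[(iv)] The variables $\|h\|^2$, $\|g'\|^2$ and $\ps Eh$ have $L^2$ norm at most $CD_r$.
\item[(v)] For each integer $k\ge2$ there are $k$ estimators $\hat\sigma_{k,j}\le C\sqrt{s_0}$ with the following property. For each $\sigma$ there are a nonrandom index $j=j(\sigma)$ and a nonrandom $\sigma'\in[\sigma,(1+C/k)\sigma]$ such that $\hat\sigma_{k,j}=\sigma'$ on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two upper bounds in $\Omega$ follow from Gaussian concentration. For the lower bound we use $\p(\chi_k^2\le k/4)\le e^{-k/4}$. If $q\le\alpha m$, it suffices to note that $Ns_0\ge\|Y-PY\|^2$, which has the law of $\sigma^2\chi^2_{n(m-q)}$.

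Otherwise $r_{\max}\le\alpha\min(m,n)$. Transposing if needed, $Y$ has $a_0=\min(m,n)$ rows of length $b=\max(m,n)$. Let $Y_a$ consist of its first $a=\lceil(1-\delta)a_0\rceil$ rows. Let $e_i$ be the distance from row $i$ of $Y_a$ to the span of its other rows. Given these rows, $e_i^2/\sigma^2$ is a noncentral $\chi^2$ variable with $b-a+1\ge\delta b$ degrees of freedom. So all the $e_i^2$ exceed $\delta b\sigma^2/4$ with probability at least $1-be^{-\delta b/4}$, and $b\ge(n+q)/2$. The diagonal entries of $(Y_aY_a^*)^{-1}$ are the $e_i^{-2}$, and $a-r_{\max}\ge\delta a_0$. On this event, the Cauchy-Schwarz inequality gives
$$Ns_0\ge\sum_{i>r_{\max}}\sigma_i(Y_a)^2\ge\frac{(a-r_{\max})^2}{\sum_ie_i^{-2}}>c_0N\sigma^2.$$

(ii) For fixed $t$, soft thresholding is the proximal map of a convex function, so it is $1$-Lipschitz. It is $\sqrt{\min(n,q)}$-Lipschitz in $t$, and $t$ is $C\sqrt{(n+q)/N}$-Lipschitz in $Y$. Also $\|PY-g\|^2\le\min(n,q)t^2$. Both claims follow from $\min(n,q)(n+q)\le2d\le2N$.

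(iii) On $\Omega$ we have $\sigma_{r+1}(PY)\le\sigma\,\sigma_1(PE)<t$, so $g$ maps a neighborhood of $Y$ into $\K_r$. The range of $g'(Y)$ is then a linear space contained in $\K_{2r}$. The dimension of a linear space is the expected squared norm of the projection of a standard Gaussian vector onto it. By~\eqref{width}, this dimension is at most $CD_r$. With (ii), we get $|\dv g|+\|g'\|^2\le CD_r$.

(iv) On $\Omega$, the matrix $h=Ph$ has rank at most $2r$ and $\sigma_1(h)\le t/\sigma+\sigma_1(PE)\le C\sqrt{n+q}$. So the three variables are bounded there by $CD_r$. Everywhere, $\|g'\|^2\le Cd$ and
\begin{equation}\label{crude}
\|h\|\le\|PE\|+C\sqrt{d/N}\,\|E\|.
\end{equation}
Hence (i) handles $\Omega^c$.

(v) Let $L=4/c_0$. For $0\le j<k$, let $\hat\sigma_{k,j}$ be the unique point of $\{L^{i+j/k}:i\in\mathbb Z\}$ in the interval $[\sqrt{s_0}/2,L\sqrt{s_0}/2)$. Choose $\sigma'=L^{i+j/k}\in[\sigma,L^{1/k}\sigma]$. On $\Omega$ we have $\sqrt{s_0}/2\le\sigma\le\sigma'\le\sqrt L\,\sigma<L\sqrt{s_0}/2$, so $\hat\sigma_{k,j}=\sigma'$.
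\end{proof}

\subsection{Proof of Theorem~\ref{unknown}}
The proof of Theorem~\ref{known} adds noise of variance $\sigma^2$, which is no longer available. We instead split $\nabla\ell$ into its components along and orthogonal to the residual $Y-g$. Set
$$z=\frac{Y-g}\sigma=E-h,\qquad s=\frac{\|Y-g\|^2}N,\qquad\theta=\tau s=\frac{\|z\|^2}N.$$
By~\eqref{crude}, $\theta\le C\|E\|^2/N$. As a function of $E$, the map $z$ is $C$-Lipschitz, so $\|z'\|^2\le CN$. Since $N(\theta-1)=\|E\|^2-N-2\ps Eh+\|h\|^2$, Lemma~\ref{pilot}(iv) gives $\E(\theta-1)^2\le C(N+D_r^2)/N^2$. This proves the last claim of the theorem, with $\hat\sigma^2=s$.

Now fix a labelled prior on $\K_{r_{\max}}\times(0,\infty)\times\Lambda$, and let $r=\max(1,\rank f)$.

\subsubsection*{Step 1: the gradient of the posterior}
We show that
\begin{equation}\label{fisher}
\E\big[s\|\nabla\ell\|^2\big]\le C\,\E\,\pen_\kappa(D_r,\pi_\lambda).
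\end{equation}
Let $\Gamma$ be the symmetric operator $\Gamma x=sx-\ps{Y-g}x(Y-g)/N$. It depends on $Y$ only, it satisfies $\Gamma z=0$, and
$$s\|\nabla\ell\|^2=\frac1N\ps{Y-g}{\nabla\ell}^2+\ps{\Gamma\nabla\ell}{\nabla\ell}.$$

For the first term, let $U=\dv z-\ps zE$. We have $U=N-\dv g(Y)+\ps{Y-g}\xi$, so~\eqref{score} gives
$$\ps{Y-g}{\nabla\ell}=\E[U\mid Y,\lambda]-\E[U\mid Y].$$
By~\eqref{stein}, $\E\ps{Y-g}{\nabla\ell}^2\le\E U^2\le CN$.

For the second term,~\eqref{score} gives $\E\ps{\Gamma\nabla\ell}{\nabla\ell}=\E\ps{\Gamma\xi}{\nabla\ell}$. As $\xi=-(z+h)/\sigma$ and $\Gamma z=0$,
$$\Gamma\xi=-\sigma v,\qquad\text{where }v=\frac1N\big(\|z\|^2h-\ps zhz\big).$$
Given $(f,\sigma,\lambda)$, the field $v$ is a function of $E$, and $\sigma\nabla\ell$ is the gradient of $\ell$ in $E$. Integrating by parts,
$$\E\ps{\Gamma\nabla\ell}{\nabla\ell}=\E[-\ell\,T],\qquad T=\ps vE-\dv v.$$
The derivative of $v$ with respect to $h$ has operator norm at most $\theta$. Its derivative with respect to $z$ has operator norm at most $4\|z\|\|h\|/N$. Therefore
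$$\|v\|\le\theta\|h\|,\qquad\|v'\|\le\theta\|g'\|+C\sqrt\theta\,\|h\|.$$
Each moment of $\theta$ is bounded by a constant. So~\eqref{stein} and Lemma~\ref{pilot}(iv) yield $\E[T^2\mid f,\sigma,\lambda]\le CD_r$. Lemma~\ref{entropy} now gives~\eqref{fisher}, because $C+\pen_\kappa(CD_r,\pi)\le C'\pen_\kappa(D_r,\pi)$.

\subsubsection*{Step 2: the gap}
Let $\hat s=\min(\hat\sigma^2,s/c_0)$. On $\Omega$ we have $g\in\K_{r_{\max}}$, hence $s/c_0\ge s_0/c_0>\sigma^2$. Truncation can only increase the error by bringing $\hat s$ into $[0,\sigma^2)$. Thus
\begin{equation}\label{clip}
(\tau\hat s-1)^2\le(\tau\hat\sigma^2-1)^2+\1_{\Omega^c},\qquad\tau\hat s\le C\|E\|^2/N.
\end{equation}
Write $\tau_\lambda=\E[\tau\mid Y,\lambda]$ and $\xi_\lambda=P\,\E[\xi\mid Y,\lambda]$, so that $\bar f_\lambda=PY+\xi_\lambda/\tau_\lambda$. In~\eqref{gap} take $a(Y)=PY+\hat sP\,\E[\xi\mid Y]$. Then
$$a(Y)-\bar f_\lambda=-\hat sP\nabla\ell+(\hat s\tau_\lambda-1)\,\xi_\lambda/\tau_\lambda.$$
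By the Cauchy-Schwarz inequality, $\|\xi_\lambda\|^2/\tau_\lambda\le\E[\|PE\|^2\mid Y,\lambda]$. It follows that
\begin{equation}\label{two}
\Delta\le\frac CN\,\E\big[s\|\nabla\ell\|^2\|E\|^2\big]+2\,\E\big[(\hat s\tau_\lambda-1)^2\|PE\|^2\big].
\end{equation}

In both terms we use $\chi_k^2\le4k+(\chi_k^2-4k)_+$, where the last variable has $L^2$ norm bounded uniformly in $k$. By~\eqref{score}, $\sqrt s\,\nabla\ell$ is a difference of two conditional expectations of $\sqrt s\,\xi$, and $s\|\xi\|^2=\theta\|E\|^2$. So $s\|\nabla\ell\|^2$ has $L^2$ norm at most $CN$. The first term of~\eqref{two} is then at most $C\,\E[s\|\nabla\ell\|^2]+C$.

Next, $\hat s\tau_\lambda-1$ is a conditional expectation of $\hat s\tau-1$, whose $L^4$ norm is bounded. By~\eqref{clip} and Lemma~\ref{pilot}(i), the second term of~\eqref{two} is at most $8d\,\E(\hat s\tau-1)^2+C\le8d\,\E V+C$. With~\eqref{fisher}, we obtain
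$$\Delta\le\E\big[C\,\pen_\kappa(D_r,\pi_\lambda)+8dV\big].$$
Lemma~\ref{dual} concludes, since $\pen_\kappa(D,\pi)$ is nondecreasing in $D$. \qed

\subsection{Proof of Corollary~\ref{free}}
Let $\bar u_\lambda(y)$ be the projection of $u_\lambda(y)$ on the ball with center $Py$ and radius $2\sqrt d$. Put $f_1=f/\sigma$ and
$$F_\lambda(E)=\|\bar u_\lambda(f_1+E)-f_1\|^2\le(2\sqrt d+\|PE\|)^2.$$
When $\|PE\|\le2\sqrt d$ the ball contains $f_1$, and projection reduces the loss. So $\E F_\lambda(E)\le R(\hat f_\lambda)+C$.

We apply Theorem~\ref{unknown}, with $\kappa=\sqrt{n+q}$, to the estimators
$$\hat f_{\lambda,k,j}=\hat\sigma_{k,j}\,\bar u_\lambda(Y/\hat\sigma_{k,j}),\qquad\lambda\le M,\quad k\ge2,\quad0\le j<k,$$
with weights $1/(Mk^3)$. Given $(f,\sigma)$, choose $k=\lceil C_2d(\sqrt N+\|f_1\|)\rceil$, and take $j$ and $\sigma'$ from Lemma~\ref{pilot}(v). Let $b=\sigma/\sigma'$. If the constant $C_2$ is large enough, then $(1-b)(\sqrt N+\|f_1\|)\le1/(4d)$.

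The normalized loss of $\hat f_{\lambda,k,j}$ is at most $C(\|PE\|^2+d\|E\|^2/N)$, so $\Omega^c$ contributes at most $C$ to its risk. On $\Omega$ this loss equals
$$b^{-2}\|\bar u_\lambda(f_1+E')-bf_1\|^2\le b^{-2}\big(\sqrt{F_\lambda(E')}+1/d\big)^2,\qquad E'=bE-(1-b)f_1.$$
The $\chi^2$ divergence of the law of $E'$ from that of $E$ is
$$\big(1-(1-b^2)^2\big)^{-N/2}\exp\Big(\frac{(1-b)^2\|f_1\|^2}{2-b^2}\Big)-1\le\frac C{d^2}.$$
As $F_\lambda(E)$ has $L^2$ norm at most $Cd$, we get $\E F_\lambda(E')\le\E F_\lambda(E)+C\le Cd$. Since $b^{-2}\le1+C/d$, it follows that $R(\hat f_{\lambda,k,j})\le R(\hat f_\lambda)+C$. The penalty of this estimator is at most $C\sqrt{D_r}\log(M(N+\|f_1\|))$. \qed

\subsection{Proof of Theorem~\ref{sharp}}
Take $r_{\max}=r$ and $\alpha=1/2$, so that all constants are numerical. As $D_r\le2c_1d$, we can choose $c_1\le1/2$ such that Lemma~\ref{pilot}(iii) gives $|\dv g|\le d/2$ on $\Omega$. Write $\psi'=\psi'(r,M)$.

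The pilot has risk at most $CD_r$, so $\psi'\le CD_r$. Theorem~\ref{unknown} with $\kappa=\sqrt{D_r}$ gives $\psi'\le C\sqrt{D_r}\log M+8dV_r^*$. This proves the upper bound.

As for $\psi$, the quantity $\psi'$ is the supremum of the gaps of priors with at most $M$ labels. In particular $\psi'\ge\psi(\K_r,M)\ge c$. By Theorem~\ref{law}, it remains to prove that $dV_r^*\le C(1+\psi')$. By Lemma~\ref{minimax}, it is enough to find, for each finitely supported prior on $\K_r\times(0,\infty)$, an estimator such that
\begin{equation}\label{goal}
\E(\tau\hat\sigma^2-1)^2\le C(1+\psi')/d.
\end{equation}

Label the prior by the index $\lambda=j(\sigma)$ of Lemma~\ref{pilot}(v) with $k=M$, and set $\hat s_\lambda=\hat\sigma_{M,\lambda}^2$. On $\Omega$ we have $(\tau\hat s_\lambda-1)^2\le C/M^2\le C/d$. Define
$$W=\frac{PY-g}{\max(d-\dv g,\ d/2)},\qquad S=\ps W{Y-f}.$$
The matrix $W$ is a function of $Y$, and $\|W\|^2\le Cs_0/d$. On $\Omega$,
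$$\tau S-1=\frac{\ps{Pz}E-\dv(Pz)}{d-\dv g}.$$
Since $\E\|Pz\|^2+\E\|Pz'\|^2\le Cd$, inequality~\eqref{stein} gives
\begin{equation}\label{S}
\E\big[(\tau S-1)^2\1_\Omega\big]\le C/d.
\end{equation}

So $S$ is an accurate proxy for $\sigma^2$, but it involves $f$. We replace $f$ by $\bar f_\lambda$ and then by $\bar f$, and we measure errors in the norm $|Z|_*^2=\E[\tau Z^2/s_0]$. On $\Omega$, the weight $\tau/s_0$ lies between $\tau^2/4$ and $\tau^2/c_0$. Everywhere, $\tau S^2/s_0\le C\|PE\|^2/d$ and $\tau\hat s_\lambda^2/s_0\le C\|E\|^2/N$. By~\eqref{S} and Lemma~\ref{pilot}(i), we get $|S-\hat s_\lambda|_*^2\le C/d$.

The variable $S_\lambda=\ps W{Y-\bar f_\lambda}=\E[\tau S\mid Y,\lambda]/\E[\tau\mid Y,\lambda]$ minimizes $x\mapsto\E[\tau(S-x)^2\mid Y,\lambda]$. As $\hat s_\lambda$ and $s_0$ are functions of $(Y,\lambda)$,
$$|S-S_\lambda|_*^2\le|S-\hat s_\lambda|_*^2\le C/d.$$
The statistic $\bar S=\ps W{Y-\bar f}$ satisfies
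$$|\bar S-S_\lambda|_*^2\le\frac Cd\,\E\,\tau\|\bar f-\bar f_\lambda\|^2=\frac{C\Delta}d\le\frac{C\psi'}d.$$
Let $\hat\sigma^2$ be the projection of $\bar S$ on $[0,s_0/c_0]$. On $\Omega$ this interval contains $\sigma^2$, and everywhere $\tau\hat\sigma^2\le C\|E\|^2/N$. Therefore
$$\E(\tau\hat\sigma^2-1)^2\le8|\bar S-S|_*^2+2\,\E\big[(\tau S-1)^2\1_\Omega\big]+\frac Cd\le\frac{C(1+\psi')}d,$$
which is~\eqref{goal}. \qed

\end{document}
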